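# Basis Identification from Sparse Samples with Light or Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gribonval and Schnass proved that an incoherent basis of $\mathbb R^K$ is, with high probability, a local minimum of the $\ell_1$ dictionary learning criterion once the number $N$ of Bernoulli–Gaussian training signals is of order $K\log K$. We study how the answer depends on the law of the non-zero coefficients. Let this law be symmetric, let $p$ be the density of non-zeros, let $N\ge K$, and let the basis satisfy a coherence condition with a fixed margin. For subexponential laws the failure probability is at most $CK^2e^{-cpN}$ when $N\ge CK$. Finite variance alone makes order $K/p$ signals sufficient. For tails of order $t^{-\alpha}$ and $pK\ge1$ we prove matching upper and lower bounds: if $\alpha>1$, $\alpha\ne2$ and $N\ge CK$, the failure probability is of order $\min\{1,K(pN)^{1-\alpha}\}$. For fixed $p$, the required sample size is of order $K$ for $\alpha>2$, $K\log\log K$ for $\alpha=2$, and $K^{1/(\alpha-1)}$ for $1<\alpha<2$. It is exponential in $K$ for $\alpha=1$, and no sample size suffices for $\alpha<1$.

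**Keywords:** basis identification, $\ell_1$ minimisation, sample complexity, heavy tails

## I. Introduction

Whoever learns a dictionary from data can choose the criterion, but not the data. Some signals are much stronger than others, and a few coefficients may carry much of the total mass. The $\ell_1$ criterion has a reputation for robustness, so one may hope that it copes with such data. This article asks how many training signals it then needs.

The starting point is the work of Gribonval and Schnass [1], [2]. For an incoherent basis and Bernoulli–Gaussian coefficients, they bounded the probability that the basis is not a local minimum by $\exp(C_pK\log K-c_pN)$. They also expressed the belief that subgaussian coefficients behave in the same way. Wu and Yu [3] found the exact coherence threshold for the Gaussian model, with $O(K\log K)$ samples. Wang, Wu and Yu [4] extended the threshold for the expected criterion to general integrable laws, and showed that under suitable assumptions the true basis is the only sharp local minimum. Their sample bound is again $O(K\log K)$, although their simulations suggest linear growth.

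Overcomplete and noisy versions of the problem are treated in [5], [6]. Other criteria give global recovery for Bernoulli–Gaussian or Bernoulli–subgaussian coefficients [7]–[10]. To our knowledge, the sample size needed by the $\ell_1$ criterion under heavy tails has not been determined.

We improve the main theorem of [1] in three respects.

1. The term $K\log K$ disappears from the exponent, for all symmetric subexponential laws and up to the exact coherence threshold. For fixed $p$, linearly many signals suffice under finite variance alone.
2. For symmetric power laws the bound becomes two-sided. Usually a single large coefficient decides the outcome. At tail exponent two a collective effect intervenes and produces the threshold $K\log\log K$.
3. For $p<1/2$ and sufficiently incoherent bases, the values of the coefficients need not be random, provided their magnitudes are well spread.

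Several of our tools are classical. Symmetrisation and contraction were used for a different dictionary learning method by Adamczak [9]. The description of first moments of random sums by Orlicz norms goes back to Bretagnolle and Dacunha-Castelle [11], and our test function is a variant of the Riesz product. The role of a single large summand is familiar from large deviation theory [12].

Sections II and III recall the criterion and its first-order conditions. Section IV contains the model, the theorems and their proofs. Section V discusses what remains open.

## II. The $\ell_1$ Criterion for Dictionary Learning

Let $N\ge K\ge2$, since fewer than $K$ signals cannot span the space. The training signals are the columns of $Y=\Phi X$, where $\Phi$ is a basis of $\mathbb R^K$ with unit columns. The $K\times N$ matrix $X$ has columns $x_n$ and rows $x^l$. We minimise
$$\mathcal C_1(\Psi,Y)=\min\{\|X'\|_1:\Psi X'=Y\}$$
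over all $K\times K$ matrices $\Psi$ with unit columns, where $\|\cdot\|_1$ is the sum of the moduli of the entries.

We write $\mathcal F$ for the event that $\Phi$ is not a strict local minimum. Our lower bounds on $\mathbb P(\mathcal F)$ also hold for the event that it is not a local minimum at all. Finally, $M=\Phi^\star\Phi-I$ has columns $m_k$.

## III. Local Identifiability Conditions

Put $h(0,t)=|t|$, and $h(x,t)=\operatorname{sign}(x)\,t$ for $x\neq0$. For $z$ in $\mathcal Z_k=\{z\in\mathbb R^K\setminus\{0\}:z_k=0\}$ define
$$H_k(z)=\sum_n h(x_{kn},\langle z,x_n\rangle),\qquad f_k(z)=H_k(z)-\sum_l z_lM_{lk}\|x^l\|_1 .$$
The next lemma restates [2, Theorems 3.1 and 3.2].

**Lemma 3.1.** If $f_k(z)>0$ for all $k$ and all $z\in\mathcal Z_k$, then $\Phi$ is a strict local minimum. If $f_k(z)<0$ for some $k$ and $z\in\mathcal Z_k$, it is not a local minimum.

*Proof.* The admissible matrices near $\Phi$ are $\Psi=\Phi(I+Z)^{-1}D^{-1}$. Here $Z$ is small with zero diagonal, and the diagonal matrix $D$ normalises the columns, so
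$$D_{ll}=1-\sum_kM_{lk}Z_{kl}+O(\|Z\|^2).$$
If $z^k$ are the rows of $Z$, then for small $Z$
$$\mathcal C_1(\Psi,Y)=\sum_kD_{kk}\big(\|x^k\|_1+H_k(z^k)\big)=\|X\|_1+\sum_kf_k(z^k)+O(\|Z\|^2).$$
Both claims follow because the $f_k$ are continuous and positively homogeneous. ∎

Neither condition changes if the rows of $X$ are multiplied by positive numbers.

## IV. Probabilistic Analysis

### A. The Model

Let $x_{ln}=\varepsilon_{ln}g_{ln}$, where all variables are independent, the $\varepsilon_{ln}$ are Bernoulli with mean $p\in(0,1)$, and $g_{ln}\ne0$ almost surely. In the *i.i.d. model* the $g_{ln}$ are copies of one symmetric variable $g$. The letter $r$ denotes independent uniform signs, and
$$\lambda=pN,\qquad \|v\|_{(p)}=\max\{\|v\|_\infty,\sqrt p\,\|v\|_2\}.$$

For integrable $g$ we measure coherence by
$$\nu_g(\Phi)=\max_k\max_{z\in\mathcal Z_k}\frac{p\,\mathbb E|g|\,\langle m_k,z\rangle}{\mathbb E|\sum_lz_l\varepsilon_lg_l|}.$$
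All $\mathbb Ef_k$ are positive exactly when $\nu_g(\Phi)<1-p$. This is the population threshold of [3], [4]. We write $\nu_\pm$ for the case $g=\pm1$, and set $\nu_g=\nu_\pm$ when $\mathbb E|g|=\infty$.

Two bounds make the condition explicit:
$$\nu_g\le\nu_\pm\le2\max_k\|m_k\|_{(p)},\qquad \nu_g\le\max_k\|m_k\|_2\ \text{ if } p\le\tfrac12\text{ or $g$ is Gaussian}.\tag{1}$$
The first follows from Jensen's inequality and (2) below. The second uses $\mathbb E|\sum z_l\varepsilon_lr_l|\ge p\|z\|_2$ for $p\le1/2$ [13, Theorem 4]. In the Gaussian case it uses $\mathbb E\|(\varepsilon_lz_l)_l\|_2\ge p\|z\|_2$.

### B. Geometric Picture

The function $H_k$ is the support function of a shifted image of a cube. The columns with $x_{kn}=0$ generate this body, and the signed sum of the other columns is its centre. Identifiability asks that it contain $(M_{lk}\|x^l\|_1)_{l\ne k}$ in its interior.

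In [1] a Euclidean ball is inscribed in the image of the cube by means of a net. We compare the body directly with its expectation. The expectation is large because of the inequality
$$p\sum_l|z_l||v_l|\le2\|v\|_{(p)}\,\mathbb E\Big|\sum_lz_l\varepsilon_lr_l\Big|,\tag{2}$$
proved in Subsection E. A large coefficient can move the centre along a coordinate axis, and one of size about $\lambda$ can move it too far. For tails of order $t^{-2}$, the coefficients at all scales between $\sqrt N$ and $N$ can do so together.

### C. Main Theorems

Throughout, $\delta\in(0,1)$. The relations $\lesssim$ and $\asymp$ hide constants with the dependence allowed in the theorem concerned.

**Theorem 4.1 (power laws).** In the i.i.d. model, suppose that
$$at^{-\alpha}\le\mathbb P(|g|>t)\le At^{-\alpha}\qquad(t\ge1)$$
with $a,A,\alpha>0$. Let $pK\ge1$ and $\nu_g(\Phi)\le1-p-\delta$. The constants below depend only on $a,A,\alpha,\delta$, and in (b) also on $p$.

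(a) If $\alpha>1$, $\alpha\ne2$ and $N\ge CK$, then
$$\mathbb P(\mathcal F)\asymp\min\{1,K(pN)^{1-\alpha}\}.$$

(b) Let $\alpha=2$ and $N\ge16$. If $N\ge CK\log\log N$, then $\mathbb P(\mathcal F)\asymp K/N$. For all $N\ge K$,
$$1-\mathbb P(\mathcal F)\le C\Big(\frac{N}{K\log\log N}\Big)^{1/2}.$$

(c) If $\alpha=1$ and $N\ge CK$, then $\mathbb P(\mathcal F)\asymp\min\{1,K/\log(pN)\}$.

(d) If $\alpha<1$, then $\mathbb P(\mathcal F)\ge\max\{c,\,1-2e^{-cpK}\}$ for all $N\ge K$.

The lower bounds on $\mathbb P(\mathcal F)$ need no coherence assumption.

For a small fixed failure probability, the required sample size $N\ge K$ is therefore as follows.

| Tail exponent | Sample size |
|---|---|
| $\alpha>2$ | $\asymp K+K^{1/(\alpha-1)}/p$ |
| $\alpha=2$, $p$ fixed | $\asymp K\log\log K$ |
| $1<\alpha<2$ | $\asymp K^{1/(\alpha-1)}/p$ |
| $\alpha=1$ | $e^{\Theta(K)}/p$ |
| $\alpha<1$ | none suffices |

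For orthonormal bases we can also identify the constant in (a).

**Theorem 4.2 (exact constant).** In the i.i.d. model, fix $p$ and suppose $t^\alpha\mathbb P(|g|>t)\to a\in(0,\infty)$, where $\alpha>1$ and $\alpha\neq2$. Let $\Phi$ be orthonormal. If $K\to\infty$, $K/N\to0$ and $KN^{1-\alpha}\to0$, then
$$\mathbb P(\mathcal F)\sim\frac{a\,K(pN)^{1-\alpha}}{\big((1-p)\,\mathbb E|g|\big)^{\alpha}}.$$

**Theorem 4.3 (moment conditions).** In the i.i.d. model, let $\mathbb E|g|=1$ and $\nu_g(\Phi)\le1-p-\delta$.

(a) Suppose $\mathbb E\cosh(g/L)\le2$ with $L\ge1$. If $N\ge CL^2K/\delta^2$, then
$$\mathbb P(\mathcal F)\le CK^2\exp(-c\delta^2pN/L^2),$$
with absolute constants.

(b) If $\mathbb Eg^2<\infty$, then $\mathbb P(\mathcal F)\le CK/(pN)$, where $C$ depends only on $\delta$ and $\mathbb Eg^2$.

By (1), part (a) covers every basis with $\max_k\|m_k\|_2<1-p$ in the Gaussian model, which is the range of [1]. For $p\le1/2$ it covers the same bases for every symmetric subgaussian law, as anticipated there.

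These results rest on an estimate for coefficients that need not be identically distributed. Define
$$\rho(z)=\sum_n\mathbb E|\langle z,x_n\rangle|,\qquad \nu(\Phi)=\max_k\max_{z\in\mathcal Z_k}\frac{p\langle m_k,z\rangle}{\rho(z)}.$$

**Theorem 4.4 (general arrays).** Scale the rows so that $\sum_n\mathbb E|g_{ln}|=1$. The constants below are absolute.

(a) Let the $g_{ln}$ be symmetric, and let $b>0$ satisfy
$$\sigma_l^2:=b^2\sum_n\big(\mathbb E\cosh(g_{ln}/b)-1\big)\le b\quad\text{for all } l.\tag{3}$$
Suppose $\sigma^2:=\sum_l\sigma_l^2\le c\delta^2$. Then, outside an event of probability at most $CK^2e^{-c\delta^2p/b}$, every basis with $\nu(\Phi)\le1-p-\delta$ is a strict local minimum for its data $\Phi X$, and no basis with $\nu(\Phi)\ge1-p+\delta$ is a local minimum.

(b) Let $G=(g_{ln})$ be deterministic, with columns $g_n$ and arbitrary signs. Suppose
$$4\max_k\|m_k\|_{(p)}\le1-2p-\delta,\qquad \|G\|_F^2\le c\delta^2 .$$
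Then $\mathbb P(\mathcal F)\le CK^2e^{-c\delta^2p/b}$, where $b=\max_n\|g_n\|_{(p)}$.

### D. Skeleton of the Proof: Bulk and Spikes

Scale the rows as in Theorem 4.4 and introduce the norm
$$\rho^\circ(v)=\sup\Big\{\sum_l|z_l||v_l|:\rho(z)\le1\Big\}.$$
For symmetric entries, Jensen's inequality and the triangle inequality give $\rho(z)\ge\mathbb E|\sum z_l\varepsilon_lr_l|$. With (2), this yields
$$\rho(z)\ge p\|z\|_\infty,\qquad \rho^\circ(v)\le\frac2p\|v\|_{(p)}.\tag{4}$$
In this case we also have $\mathbb Ef_k(z)=(1-p)\rho(z)-p\langle m_k,z\rangle$.

Put $d=(\|x^l\|_1-p)_l$ and
$$\Delta_k=\sup_{z\in\mathcal Z_k}\frac{|H_k(z)-\mathbb EH_k(z)|}{\rho(z)},\qquad\Gamma_k=\Delta_k+\rho^\circ(d).$$
Since $|M_{lk}|\le1$, for all bases simultaneously
$$|f_k(z)-\mathbb Ef_k(z)|\le\Gamma_k\,\rho(z).\tag{5}$$
For light tails it remains to bound $\Gamma_k$.

For heavy tails in the i.i.d. model, we first clip at a level $T$. In the original units, let
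$$g'=\operatorname{sign}(g)\min\{|g|,T\},\qquad \mu=\mathbb E|g'|,\qquad V=\mathbb Eg'^2,$$
$$\tau=\mathbb E(|g|-T)_+,\qquad U_l=\sum_n(|x_{ln}|-T)_+ .$$
We evaluate $f_k$ and $\rho$ on $X/(N\mu)$. Primes denote the corresponding objects for the clipped matrix divided by $N\mu$. That matrix has the row scaling of Theorem 4.4. Since $\cosh t-1\le t^2$ on $[-1,1]$ and $V\le T\mu$, it satisfies (3) with
$$b=\frac T{N\mu},\qquad\sigma^2\le\frac{KV}{N\mu^2}.\tag{6}$$
Clipping preserves supports and signs, so
$$|f_k(z)-f_k'(z)|\le\frac2{N\mu}\sum_l|z_l|U_l.\tag{7}$$
If $M=0$, the factor $2$ can be dropped.

Now let $\nu_g(\Phi)\le1-p-\delta$, and suppose that
$$\mathbb E|g|=\infty\qquad\text{or}\qquad\max\{1,\sqrt{pK}\}\,\tau\le\delta\mu/4.\tag{8}$$
We claim that $\mathbb Ef'_k\ge\frac\delta2\rho'$. In the first case this follows from $\nu_{g'}\le\nu_\pm$. In the second case, (4) applied to the all-ones vector gives
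$$\rho(z)\le\rho'(z)+\frac{p\tau}\mu\|z\|_1\le(1+\delta/2)\rho'(z).$$
Together with $p\langle m_k,z\rangle\le\nu_g\rho(z)$, this proves the claim.

Under (8), Lemma 3.1, (5) and (7) now give the probability split
$$\mathbb P(\mathcal F)\le\mathbb P\Big(\max_k\Gamma'_k>\frac\delta4\Big)+\mathbb P\Big(\rho'^\circ(U)\ge\frac{\delta N\mu}8\Big).\tag{9}$$
We call these the bulk term and the spike term. By (4), the spike term is at most
$$\mathbb P(\|U\|_{(p)}\ge u),\qquad u=\delta\lambda\mu/16.\tag{10}$$

### E. Estimating the Probabilities

We use the following published inequalities.

- *Contraction* [14, Theorem 4.12]. If the $\phi_n$ are 1-Lipschitz with $\phi_n(0)=0$, then $\|\sup_t|\sum r_n\phi_n(t_n)|\|_{L_j}\le2\|\sup_t|\sum r_nt_n|\|_{L_j}$ for $j\ge1$, where $t$ ranges over a bounded set.
- *Klein–Rio* [15, Theorem 1.1]. Let $Z$ be a countable supremum of sums of centred functions of independent variables. If the summands are bounded by $B$ and each sum has variance at most $v$, then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-t^2/(2v+4B\,\mathbb EZ+3Bt))$.
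- *Rosenthal* [16]. For independent $Y_i\ge0$ and $j\ge1$, $\mathbb E(\sum Y_i)^j\le C_j\big((\sum\mathbb EY_i)^j+\sum\mathbb EY_i^j\big)$.
- *Lévy* [14, Proposition 2.3]. For independent symmetric $\xi_n$, $\mathbb P(\max|\xi_n|>t)\le2\,\mathbb P(|\sum\xi_n|>t)$.

#### 1) The expected body

**Lemma 4.5.** Let the $\xi_l$ be independent, symmetric and integrable. Let $\psi_l=\psi_l(\xi_l)$ be odd functions of them with $|\psi_l|\le1$ and $\xi_l\psi_l\ge0$. Then
$$\mathbb E\Big|\sum_lz_l\xi_l\Big|\ge\Big(\prod_j\mathbb E\sqrt{1-\psi_j^2}\Big)\sum_l|z_l|\,\mathbb E\xi_l\psi_l.$$

*Proof.* By symmetry we may assume $z_l\ge0$. The variable
$$F=\operatorname{Im}\prod_j\Big(\sqrt{1-\psi_j^2}+i\psi_j\Big)$$
satisfies $|F|\le1$. Independence and symmetry give $\mathbb E\xi_lF=\mathbb E\xi_l\psi_l\prod_{j\ne l}\mathbb E\sqrt{1-\psi_j^2}$. Now bound the left-hand side below by $\mathbb E\big[F\sum z_l\xi_l\big]$. ∎

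To obtain (2), let $\|v\|_{(p)}=1$, $\xi_l=\varepsilon_lr_l$ and $\psi_l=|v_l|\xi_l/\sqrt2$. By concavity, $\sqrt{1-v_l^2/2}\ge1-(1-2^{-1/2})v_l^2$. The product in the lemma is therefore at least $1-(1-2^{-1/2})p\|v\|_2^2\ge2^{-1/2}$, while $\mathbb E\xi_l\psi_l=p|v_l|/\sqrt2$.

#### 2) The bulk

**Lemma 4.6.** Let the entries be symmetric and satisfy (3). Put $v=\sum_nx_n$. For integers $1\le q\le p/b$,
$$\big\|\,\|v\|_\infty\big\|_{L_{2q}}\le K^{1/(2q)}\sqrt{4epbq},\qquad\big\|\,\|v\|_2\big\|_{L_{2q}}\le2e\sqrt{bq+p\sigma^2}.$$

*Proof.* Since $(\cosh t-1)/t^2$ increases on $(0,\infty)$,
$$\mathbb E\cosh(tv_l)=\prod_n\big(1+p(\mathbb E\cosh(tg_{ln})-1)\big)\le e^{p\sigma_l^2t^2}\qquad(0\le t\le1/b).$$
Taking $t^2=q/(pb)$ gives $\mathbb Ev_l^{2q}\le(2q)!\,t^{-2q}e^q\le(4epbq)^q$. Summing over $l$ proves the first bound.

For $1\le j\le q$ take $t^2=j/b$, and put $\kappa_l=p\sigma_l^2/b\le1$. Then $\mathbb E\cosh(tv_l)-1\le\kappa_le^j$, so
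$$\mathbb Ev_l^{2j}\le\kappa_l\,j!\,(2eb)^j.$$
Let $s=q/(4e(bq+p\sigma^2))$, so that $2ebs\le1/2$. The coordinates of $v$ are independent, and the multinomial formula gives
$$\frac{s^q\,\mathbb E\|v\|_2^{2q}}{q!}\le\prod_l\sum_{j=0}^q\frac{s^j\,\mathbb Ev_l^{2j}}{j!}\le\prod_l(1+4esp\sigma_l^2)\le e^q.$$
The second bound follows from $q!\le q^q$. ∎

Each $h(x_{kn},\cdot)$ is 1-Lipschitz and vanishes at zero. Symmetrising over the columns and applying contraction conditionally on $X$ gives the first bound below. Symmetrising entry by entry gives the second:
$$\|\Delta_k\|_{L_j}\le4\Big\|\rho^\circ\Big(\sum_nr_nx_n\Big)\Big\|_{L_j},\qquad\|\rho^\circ(d)\|_{L_j}\le2\Big\|\rho^\circ\Big(\Big(\sum_nr_{ln}x_{ln}\Big)_l\Big)\Big\|_{L_j}.\tag{11}$$
For symmetric entries both random vectors have the law of $v$. Hence
$$\|\Gamma_k\|_{L_j}\le6\|\rho^\circ(v)\|_{L_j}.\tag{12}$$

*Proof of Theorem 4.4(a).* By (4), (12) and Lemma 4.6,
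$$\|\Gamma_k\|_{L_{2q}}\le CK^{1/(2q)}\big(\sqrt{bq/p}+\sigma\big).$$
Take $q=\lfloor c_1\delta^2p/b\rfloor$ with $c_1$ small. Markov's inequality gives $\mathbb P(\Gamma_k>\delta/4)\le Ke^{-2q}$, which is trivially true if $q=0$. Thus $\sigma^2\le c\delta^2$ implies
$$\mathbb P\big(\max_k\Gamma_k>\delta/4\big)\le CK^2e^{-c\delta^2p/b}.\tag{13}$$
Both claims follow from (5) and Lemma 3.1. ∎

*Proof of Theorem 4.3(a).* Apply Theorem 4.4(a) to the entries $g_{ln}/N$ with $b=L^2/N$. Then $\nu=\nu_g$ and
$$\sigma_l^2\le b^2NL^{-2}\big(\mathbb E\cosh(g/L)-1\big)\le b,$$
so $\sigma^2\le KL^2/N$. ∎

*Proof of Theorem 4.4(b).* The hypothesis forces $p<1/2$. For an independent copy $\tilde\varepsilon$, the variable $\varepsilon_l-\tilde\varepsilon_l$ is symmetric and is non-zero with probability $2p(1-p)\ge p$. Jensen's inequality therefore gives
$$\mathbb E\Big|\sum c_l\varepsilon_l\Big|\ge\frac12\mathbb E\Big|\sum c_l(\varepsilon_l-\tilde\varepsilon_l)\Big|\ge\frac12\mathbb E\Big|\sum c_l\varepsilon_lr_l\Big|.$$
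As in (4), we obtain $\rho^\circ\le\frac4p\|\cdot\|_{(p)}$. Consequently
$$\mathbb Ef_k(z)\ge(1-2p)\rho(z)-p\langle m_k,z\rangle\ge\delta\rho(z).$$

The randomly signed array $(r_{ln}g_{ln})$ satisfies (3) with $\sigma\le\|G\|_F$. By (11), the proof of (13) bounds $\mathbb P(\rho^\circ(d)>\delta/4)$ as required.

For $\Delta_k$ we may assume $q:=\lceil\log K\rceil\le c\delta^2p/b$, since the claim is otherwise trivial. The first bound of Lemma 4.6 uses only the marginal laws, so it also applies to $\sum r_nx_n$. Moreover $\mathbb E\|\sum r_nx_n\|_2\le\sqrt p\,\|G\|_F$. By (11),
$$\mathbb E\Delta_k\le C\big(\sqrt{bq/p}+\|G\|_F\big)\le\delta/8.$$
If $\rho(z)\le1$, each summand of $H_k(z)$ has modulus at most $|\langle z,x_n\rangle|\le4b/p$. Their variances therefore sum to at most $4b/p$. The Klein–Rio inequality gives $\mathbb P(\Delta_k>\delta/4)\le e^{-c\delta^2p/b}$. A union bound and (5) finish the proof. ∎

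#### 3) The spikes

*Proof of Theorem 4.3(b).* We may assume that $K/\lambda$ is small. Take $T=\sqrt\lambda$. Then $\tau\lesssim\lambda^{-1/2}$, $\mu\asymp1$ and $V\lesssim1$. So (8) holds and, by (6), so does (13). The bulk term is at most $CK^2e^{-c\sqrt\lambda}\lesssim K/\lambda$.

Since $\mathbb EU_l^2\le\lambda\mathbb Eg^2+\lambda^2\tau^2\lesssim\lambda$, Markov's inequality for $\|U\|_2^2$ bounds (10) by $CK/\lambda$. ∎

*Upper bounds in Theorem 4.1(a) and (c).* Put $\omega=K\lambda^{1-\alpha}$ if $\alpha>1$, and $\omega=K/\log\lambda$ if $\alpha=1$. We may assume that $\omega$ is small, so that $\lambda$ is large. Take $T=\lambda^{1/\alpha}$. Integrating the tail bounds gives the following.

- If $1<\alpha<2$, then $\mu\asymp1$, $V\lesssim T^{2-\alpha}$ and $\tau\lesssim T^{1-\alpha}$. Both $\sigma^2$ and $pK\tau^2$ are $\lesssim K\lambda^{2/\alpha-2}\le\omega$.
- If $\alpha>2$, then $\mu\asymp1$, $V\lesssim1$ and $\tau\lesssim\lambda^{-1/2}$. Both $\sigma^2$ and $pK\tau^2$ are $\lesssim K/N$.
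- If $\alpha=1$, then $\mu\asymp\log\lambda$ and $V\lesssim\lambda$. Hence $\sigma^2\lesssim\omega$, and $\mathbb E|g|=\infty$.

In each case (8) and (13) apply. The bulk term is at most
$$CK^2e^{-c\lambda^{1-1/\alpha}}\quad(\alpha>1),\qquad CK^2\lambda^{-c}\quad(\alpha=1).$$
Since $\omega\le1$, both expressions are $o(\omega)$ as $\lambda\to\infty$, uniformly in $K$.

The probability that some $|x_{ln}|$ exceeds $u$ is at most $AK\lambda u^{-\alpha}\lesssim\omega$. Outside this event,
$$U_l\le W_l:=\sum_n|x_{ln}|\,\mathbf 1\{T<|x_{ln}|\le u\}.$$
We have $\mathbb EW_l\lesssim T$ for $\alpha>1$, and $\mathbb EW_l\lesssim\lambda\log\log\lambda$ for $\alpha=1$. For a fixed integer $j>\alpha/2$, Rosenthal's inequality gives
$$\frac{K\,\mathbb EW_l^{2j}}{u^{2j}}\lesssim K\Big(\frac{\mathbb EW_l}u\Big)^{2j}+K\lambda u^{-\alpha}\lesssim\omega,\tag{14}$$
and the first of the two summands is $o(\omega)$.

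If $\alpha<2$, take $j=1$. This gives $\mathbb P(\|W\|_2\ge u)\lesssim\omega$.

If $\alpha>2$, then (14) gives $\mathbb P(\|W\|_\infty\ge u)\lesssim\omega$. Also $\mathbb EW_l^2\lesssim T^2$ and $pK\le\lambda$, so $pK\,\mathbb EW_l^2/u^2\lesssim\lambda^{2/\alpha-1}$. A second application of Rosenthal's inequality yields
$$\mathbb P\big(p\|W\|_2^2\ge u^2\big)\lesssim\lambda^{-j(1-2/\alpha)}+\frac{K\,\mathbb EW_l^{2j}}{u^{2j}}.\tag{15}$$
The first summand is $o(\omega)$ when $j(1-2/\alpha)>\alpha-1$. In all cases (9) and (10) give $\mathbb P(\mathcal F)\lesssim\omega$. ∎

#### 4) The exponent two

For $\alpha=2$, estimate (4) is too crude. For $0<y\le1$ put
$$\theta(y)=\frac y{\log(e/y)},\qquad\chi(y)=\frac{y^2}{\log(e/y)}.$$
Let $\theta(0)=\chi(0)=0$, and $\chi(y)=1$ for $y>1$. On $(0,1)$,
$$2\theta(y)\le\chi'(y)\le3\theta(y),\qquad\log(e/y)\le\log(e/\theta(y))\le2\log(e/y).\tag{16}$$
In particular $\chi(Jy)\le J^3\chi(y)$ for all $J\ge1$ and $y\geq 0$. The tail assumption gives
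$$\mathbb E\min\{g^2,t^2\}\asymp\log(et)\qquad(t\ge1).\tag{17}$$

*Upper bound in Theorem 4.1(b).* By the choice of $C$, we may assume that $N$ is large and $K\log\log N/N$ is small. Take $T=\sqrt N$. Then $\mu\asymp1$ and $\tau\lesssim N^{-1/2}$, so (8) holds.

*Step 1: the expected body.* We show that there are constants $c_0\in(0,1)$ and $C_0$ with
$$\sum_l\chi(|y_l|)\le c_0\quad\Longrightarrow\quad\rho'^\circ(y)\le C_0.\tag{18}$$
Replace $y_l$ by $\max\{|y_l|,1/N\}\le1$. The sum increases by at most $K/N^2\le c_0$.

Apply Lemma 4.5 with $\xi_l=\varepsilon_lg_l'$ and with $\psi_l$ equal to $\theta(y_l)\xi_l$ clipped to $[-1,1]$. Since $\log(eT)\ge\frac12\log(e/y_l)$, equations (16) and (17) give
$$\mathbb E\psi_l^2=p\,\theta(y_l)^2\,\mathbb E\min\{g^2,T^2,\theta(y_l)^{-2}\}\asymp\chi(y_l),\qquad \mathbb E\xi_l\psi_l\ge\frac{\mathbb E\psi_l^2}{\theta(y_l)}\gtrsim y_l.$$
For small $c_0$, the product in the lemma is at least $1-\sum\mathbb E\psi_l^2\ge1/2$. Thus $\rho'(z)\gtrsim\sum|z_l|y_l$, which is (18).

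*Step 2: the bulk.* If $|y_l|\le N^{-1/8}$, then $\chi(|y_l|)\le8y_l^2/\log N$. By homogeneity, (18) therefore implies
$$\rho'^\circ(y)\lesssim N^{1/8}\|y\|_\infty+\frac{\|y\|_2}{\sqrt{\log N}}\qquad\text{for all }y.$$
By (6), $b\asymp N^{-1/2}$ and $\sigma^2\lesssim K\log N/N$. With $q=\lceil\log N\rceil$, Lemma 4.6 and (12) give
$$\|\Gamma_k'\|_{L_{2q}}\lesssim N^{-1/8}\sqrt{\log N}+\sqrt{K/N}.$$
Hence this norm is at most $\delta/(4e)$, and the bulk term is at most $Ke^{-2q}\le K/N^2$.

*Step 3: the spikes.* Put $u_0=\delta N\mu/(16C_0)\asymp N$. By (18), the spike term is at most $\mathbb P(\sum_l\chi(U_l/u_0)>c_0)$.

The number $J_l$ of entries in row $l$ with modulus above $T$ is binomial with mean at most $A$, and
$$\chi(U_l/u_0)^j\le J_l^{3j}\sum_n\chi(|x_{ln}|/u_0)^j\,\mathbf 1\{|x_{ln}|>T\}.$$
Conditionally on any one entry, $J_l$ has bounded sixth moment. For $j=1,2$ it follows that
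$$\mathbb E\chi(U_l/u_0)^j\lesssim N\,\mathbb E\big[\chi(|g|/u_0)^j;\ |g|>T\big].$$
For $j=1$, integration by parts and (16) bound this by
$$\frac CN\Big(1+\int_{T/u_0}^1\frac{dy}{y\log(e/y)}\Big)\lesssim\frac{\log\log N}N.$$
For $j=2$, the inequality $\chi(y)^2\le\min\{y^4,1\}$ bounds it by $C/N$.

So $\sum_l\chi(U_l/u_0)$ has mean at most $c_0/2$ and variance $\lesssim K/N$. Chebyshev's inequality and (9) give $\mathbb P(\mathcal F)\lesssim K/N$. ∎

#### 5) Lower bounds

Let $\eta_{lk}\in\{\pm1\}$ be a sign of $M_{lk}$. If $\eta_{lk}z_l\ge0$ for all $l$, then $f_k(z)\le H_k(z)$. Using such directions makes the lower bounds valid for every basis.

*One large coefficient.* Note that $\lambda\ge1$. Let $R$ equal $C\lambda$, $C\lambda\log(e\lambda)$ or $C\lambda^{1/\alpha}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. For large $C$,
$$\mathbb P(\|x^l\|_1>R)\le\lambda\,\mathbb E\min\{1,|g|/R\}\le\tfrac12.$$
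Call row $l$ *dominated* if, for some $n$,
$$|x_{ln}|>R\ge\sum_{n'\ne n}|x_{ln'}|.$$
These $N$ events are disjoint, so a row is dominated with probability $\beta\ge\frac a2\lambda R^{-\alpha}$. In the three cases, this bound is of order $\lambda^{1-\alpha}$, $1/\log(e\lambda)$ and $1$.

Reveal the first $\lceil K/2\rceil$ rows. If one of them is dominated, fix it and its dominating entry $x_{ln}$. Each remaining row $k$ satisfies $\eta_{lk}x_{kn}x_{ln}<0$ independently with probability $p/2$. For such a row, and the coordinate vector $e_l$,
$$f_k(\eta_{lk}e_l)\le R-|x_{ln}|<0.$$
Therefore
$$\mathbb P(\mathcal F)\ge\big(1-e^{-K\beta/2}\big)\big(1-e^{-pK/6}\big).$$
Since $pK\ge1$, this proves (d), the lower bounds in (a) and (c), and the bound $\mathbb P(\mathcal F)\gtrsim K/N$ in (b).

*Many moderate coefficients.* It remains to prove the last assertion of (b). We may assume that $N$ is large and that $\gamma:=N/(K\log\log N)\le1$.

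Let $\Lambda$ be the support of the first row. Outside an event of probability $O(1/N)$ we have $|\Lambda|\ge pN/2$. Condition on such a first row. For $l\ge2$ define
$$v_l=\sum_{n\in\Lambda}\operatorname{sign}(x_{1n})x_{ln},\qquad y_l=\min\Big\{\frac{(-\eta_{l1}v_l)_+}N,\frac1{\log N}\Big\},\qquad z_l=\eta_{l1}\theta(y_l),$$
and let $z_1=0$. Then
$$f_1(z)\le Q-NS,\qquad\text{where }\ Q=\sum_{n\notin\Lambda}|\langle z,x_n\rangle|,\quad S=\sum_{l\ge2}\chi(y_l).$$

Symmetry and Lévy's inequality give $\mathbb P(y_l>y)\gtrsim1/(Ny^2)$ for $N^{-1/2}\le y<1/\log N$. By (16),
$$\bar S:=\mathbb ES\gtrsim\frac KN\int_{N^{-1/2}}^{1/\log N}\frac{dy}{y\log(e/y)}\gtrsim\frac1\gamma.$$
The summands of $S$ are independent and lie in $[0,1]$, so $\mathbb P(S<\bar S/2)\le4/\bar S$.

The columns outside $\Lambda$ are independent of $z$. Split each $z_lx_{ln}$ according to whether its modulus exceeds one. We use the second moment for the small parts and the first moment for the large parts. By (16) and (17),
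$$\mathbb E\big[|\langle z,x_n\rangle|\ \big|\ z\big]\lesssim\Big(\sum_lz_l^2\log\frac e{|z_l|}\Big)^{1/2}+\sum_lz_l^2\lesssim\sqrt S+\frac S{\log\log N}.$$
Markov's inequality for the event $Q\ge N\bar S/2$ now gives
$$\mathbb P(f_1(z)\ge0)\lesssim\frac1{\bar S}+\frac1{\sqrt{\bar S}}+\frac1{\log\log N}\lesssim\sqrt\gamma,$$
where the last step uses $N\ge K$. The discarded probability $O(1/N)$ is also $O(\sqrt\gamma)$. This completes the proof of Theorem 4.1. ∎

#### 6) The exact constant

*Proof of Theorem 4.2.* Let $\omega=K\lambda^{1-\alpha}\to0$, and fix small $\delta,\eta>0$.

For the upper bound, repeat the proof of Theorem 4.1(a) with the cap $\eta u$ in place of $u$ in the definition of $W_l$. The bulk term is $o(\omega)$. The probability that two entries exceed $\eta u$ is $O(\omega^2)$. The second summand in (14) gains a factor $\eta^{2j-\alpha}$, so (14) and (15) give
$$\mathbb P(\|W\|_{(p)}\ge u)\le\big(C\eta^{2j-\alpha}+o(1)\big)\omega,$$
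with $C$ independent of $\eta$.

Outside these events, at most one entry is not accounted for by the clipped matrix and $W$. By (4), (5) and (7) with $M=0$,
$$f_k(z)\ge\Big(1-p-\delta-\frac{\max_{l,n}|x_{ln}|}{\lambda\mu}\Big)\rho'(z).$$
Failure then requires an entry of modulus at least $(1-p-\delta)\lambda\mu$. Since $\mu\to\mathbb E|g|$, a union bound gives
$$\limsup\frac{\mathbb P(\mathcal F)}\omega\le\frac a{((1-p-\delta)\mathbb E|g|)^\alpha}+C\eta^{2j-\alpha}.$$
Let $\eta\to0$ and then $\delta\to0$.

For the lower bound, let $E_{ln}$ be the event $|x_{ln}|>(1-p+\delta)\lambda\mathbb E|g|$. Given $E_{ln}$, with probability tending to one there is a first index $k\ne l$ with $x_{kn}\ne0$. The other columns are independent of this choice. By the law of large numbers, they contribute $(1-p+o(1))\lambda\mathbb E|g|$ in probability to each of the unscaled values $H_k(e_l)$ and $H_k(-e_l)$. Column $n$ contributes $-|x_{ln}|$ to one of them. Hence $\mathbb P(\mathcal F\mid E_{ln})\to1$ uniformly in $l,n$.

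Let $P=\sum_{l,n}\mathbb P(E_{ln})$. The events $E_{ln}$ are independent, so Bonferroni's inequality gives
$$\mathbb P(\mathcal F)\ge(1-o(1))P-P^2,\qquad P\sim\frac{a\,\omega}{((1-p+\delta)\mathbb E|g|)^\alpha}.$$
Letting $\delta\to0$ finishes the proof. ∎

## V. Discussion

For symmetric coefficients and a fixed coherence margin, the $\ell_1$ criterion needs much less concentration than was assumed in [1]. At fixed $p$, finite variance gives a linear sample size. This cannot be weakened to a tail of order $t^{-2}$: Student coefficients with two degrees of freedom need order $K\log\log K$ signals. Cauchy coefficients need exponentially many.

The expectation of [1] about subgaussian laws does require a restriction on $p$ if the condition $\max_k\|m_k\|_2<1-p$ is kept. Take $K=3$, $M_{23}=0$ and $M_{12}=M_{13}=t/\sqrt2$, so that $\max_k\|m_k\|_2=t$. The test vector $z=(0,1,1)$, as in [13, Remark 15], gives $\nu_\pm\ge\sqrt2\,t/(2-p)$. If $p>2-\sqrt2$ and $t$ is just below $1-p$, then $\nu_\pm>1-p$. By Theorem 4.4(a), identification from $\pm1$ coefficients then fails with probability tending to one as $N\to\infty$.

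Several questions remain. We have not determined the dependence on $p$ at $\alpha=2$, or the constant of Theorem 4.2 for oblique bases. The two-sided bounds assume symmetry, and all our results concern local minima. Finally, the obstructions found here come from a small part of the data. It would be useful to know how much of the loss can be recovered by normalising the training signals before minimising.
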